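# LEARNING, COORDINATION, AND THE FASTEST MATCHING RULE

Claude

*Autonomous unpublished manuscript*

This paper asks how quickly the risk dominant equilibrium can emerge in the model of Ellison (1993) when the matching rule may be chosen freely. Matching is symmetric, the mutation rate is fixed below the best response threshold, and each player has $d$ neighbors, with $d$ large. On a large circle the expected wait is exponential in $d$. Over all rules, the shortest wait is asymptotic to an explicit constant times $d$, provided the population grows at more than a critical exponential rate in $d$. At smaller positive rates the shortest wait is exponential, and its exponent is found. When no two players share more than $h$ neighbors, the shortest wait over all population sizes is of order $d^2/h$.

KEYWORDS: Learning, coordination, matching rules, waiting times, contagion.

## 1. INTRODUCTION

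A THEORY OF EQUILIBRIUM SELECTION is useful only if the selection occurs within the horizon of interest. Kandori, Mailath, and Rob (1993) showed that myopic players who occasionally make mistakes settle in the long run on the risk dominant equilibrium of a coordination game. Ellison (1993) showed that the time required depends on who meets whom. It grows exponentially with the population under uniform matching, but stays bounded when players meet their neighbors on a circle.

Ellison attributes this speed to two features of local matching: each player has few neighbors, and neighborhoods overlap heavily. His simulations suggest that weakening either can be expensive. At his smallest mutation rate, the wait rises from 11 periods to 522 as the number of neighbors goes from two to twelve. With eight neighbors, it rises from 70 to 1740 as the largest number of neighbors shared by two players falls from six to two. These figures concern particular lattices, and they leave open how much of the cost is unavoidable.

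I answer this question for large neighborhoods. Suppose that the risk dominant action is a best response when a fraction $q^*<1/2$ of one's neighbors use it, and fix a mutation rate $\varepsilon<q^*$. Among symmetric matching rules with $d$ neighbors per player, the shortest expected wait is asymptotic, as $d\to\infty$, to

$$
d\cdot\frac{q^*\log\dfrac{q^*}{\varepsilon}+(1-q^*)\log\dfrac{1-q^*}{1-\varepsilon}}{\log\dfrac{1-q^*-\varepsilon}{q^*-\varepsilon}} .
$$

This holds when the population size $N$ satisfies $\lim(\log N)/d>I$, where $I$ is the numerator of the fraction. When the limit lies between $0$ and $I$, the shortest wait is exponential in $d$, and I find the exponent. I also show that limiting the number of shared neighbors to $h$ makes the shortest wait, over all population sizes, of order $d^2/h$. Both of Ellison's features therefore matter, but the unavoidable cost of weakening them is only polynomial.

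Earlier work mostly evaluates given networks. Ellison (2000) studies the effect of intermediate steady states on waiting times. Young (1998, 2011) bounds the wait independently of $N$ for logit dynamics on close-knit networks. Montanari and Saberi (2010) find the logit waiting time exponent of a fixed network as the noise vanishes, and conclude that low dimensional networks are fast while good expanders are slow. Here the population is large relative to the noise, so that the rare event which starts a transition is always occurring somewhere. The best networks are those which carry its effects most rapidly, and their neighborhoods grow exponentially with distance.¹ To my knowledge, the minimum over networks has not been determined before.

Section 2 gives the model, and Section 3 discusses examples. Section 4 finds the shortest wait, Section 5 treats overlap, and Section 6 concludes. The main combinatorial construction is in the Appendix.

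> ¹ Ebrahimi, Gao, Ghasemiesfeh, and Schoenebeck (2015) show that contagion from a planted seed, with a fixed number of adopting neighbors as threshold, can cross a small world network in polylogarithmic time. Eckles, Mossel, Rahimian, and Sen (2024) also find that long ties can help. Kreindler and Young (2014) obtain fast diffusion on arbitrary networks when the noise and the payoff gain are large enough. In the present setting a rare event is always needed.

## 2. THE MODEL

### 2.1. *Behavior*

There are $N$ players and two actions, $A$ and $B$. A *matching rule* is a symmetric nonnegative matrix $\pi$ with zero diagonal and unit row sums. The entry $\pi_{ij}$ is the probability that $i$ and $j$ meet. Payoffs enter only through a threshold $q^*\in(0,1/2)$. Player $i$ has $A$ as her best response in period $t$ when the players who used $A$ in period $t-1$ have total weight at least $q^*$ in row $i$. I then say that she *intends* $A$ in period $t$.

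In each period, independently, each player mutates to $A$ with probability $\varepsilon$, mutates to $B$ with probability $\varepsilon$, and otherwise plays her best response. Let $W(\pi)$ be the expected time until at least $(1-\alpha)N$ players simultaneously play $A$, given that all play $B$ in period 0. Throughout, the parameters are fixed and satisfy

$$0<\varepsilon<q^*<\tfrac12,\qquad \varepsilon<\alpha<1-\varepsilon .$$

Constants may depend on them. Put

$$
H(x)=q^*\log\frac{q^*}{x}+(1-q^*)\log\frac{1-q^*}{1-x},\qquad I=H(\varepsilon),
$$

$$
p=\frac{q^*-\varepsilon}{1-2\varepsilon}<\frac12,\qquad \lambda=\frac{1-p}{p}=\frac{1-q^*-\varepsilon}{q^*-\varepsilon}>1 .
$$

When a fraction $p$ of a player's neighbors intend $A$, the expected fraction playing $A$ is exactly $q^*$.

### 2.2. *Matching Rules*

Let $\Pi(N,d)$ be the set of matching rules on $N$ players with $\pi_{ij}\le1/d$ for all $i,j$. This requires $N>d$. A *$d$ neighbor rule* is one whose positive entries all equal $1/d$, that is, a $d$-regular simple graph. Its *overlap* is the largest number of neighbors that two distinct players have in common.

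I use the inequality of Hoeffding (1963). For independent zero-one variables $X_j$, real coefficients $y_j$, and $x>0$,

$$\operatorname{Prob}\Big\{\sum y_j(X_j-EX_j)\ge x\Big\}\le\exp\Big(-2x^2\Big/\sum y_j^2\Big).$$

In particular, with $\kappa=(1-\alpha-\varepsilon)/2$, in any period

$$\operatorname{Prob}\{\text{at least }(\varepsilon+\kappa)N\text{ players mutate to }A\}\le e^{-2\kappa^2N}.\tag{1}$$

I also need a sharper bound. If $\pi\in\Pi(N,d)$ and $\sum_j\pi_{ij}EX_j\le x<q^*$, then

$$\operatorname{Prob}\Big\{\sum_j\pi_{ij}X_j\ge q^*\Big\}\le e^{-dH(x)}.\tag{2}$$

To see this, take $u>0$. Since $d\pi_{ij}\le1$, Jensen's inequality and the inequality of arithmetic and geometric means give

$$Ee^{ud\sum_j\pi_{ij}X_j}\le\prod_j(Ee^{uX_j})^{d\pi_{ij}}\le(1-x+xe^u)^d.$$

Markov's inequality with the best $u$ yields (2).

## 3. MODEL DYNAMICS

While none of a player's $d$ neighbors intends $A$, she is brought to intend it with probability $e^{-dI+o(d)}$ per period. Call such an event a *spark*. Apart from sparks, intentions travel at most one link per period.

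On the circle, at most $td+1$ players lie within $t$ links of a given player. Her probability of having intended $A$ by period $t$ is therefore at most $t(td+1)e^{-dI}$. Together with (1), this shows that $W\ge e^{dI/2-o(d)}$ when $N/d\to\infty$. Box neighborhoods on a torus of any fixed dimension give an exponential wait for the same reason.

If $p<1/3$, it is easy to see how one might do better. Take a tree-like graph of degree three, replace each vertex by $d/3$ players, and join adjacent groups completely. One group intending $A$ is enough to convert the adjacent groups. The region affected by a spark then doubles each period, which suggests a wait of about $dI/\log2$.

For $p>1/3$ this device fails, but exponential growth is still possible. Arrange groups in a chain, with each player giving weight just over $p$ to the previous group and the remainder to the next. By symmetry, successive groups grow by a factor of nearly $\lambda$. Such a chain, however, has only one place where a single spark can start it. To profit from a large population, each player must lie downstream of very many such places. This is difficult because a player who gives weight $p$ to each of two sources has only $1-2p$ left with which to influence others. The construction below combines about $\lambda^T$ sources in $T$ periods, so that asymptotically nothing is lost.

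## 4. THE SHORTEST WAITING TIME

The first result is a lower bound for all matching rules. Its proof follows the total weight between adopters and other players, a familiar device in the study of deterministic contagion (see Morris (2000)).

**THEOREM 1:** *For every $\delta>0$ and all sufficiently large $d$, every $N$ and every $\pi\in\Pi(N,d)$ satisfy*

$$W(\pi)\ge(1-\delta)\frac{dI}{\log\lambda}\qquad\text{and}\qquad W(\pi)\ge\frac1{Ne^{-dI}+e^{-2\kappa^2N}} .$$

PROOF: Fix $\eta\in(0,p/2)$. Let $S_t$ be the set of players who have intended $A$ in some period up to $t$. It is determined by play through period $t-1$, and $S_1$ is empty. For given $t$, write

$$\sigma_i=\sum_{j\in S_t}\pi_{ij},\qquad C_t=\sum_{i\notin S_t}\sigma_i .$$

Condition on play through period $t-1$. By (2), a player $i\notin S_t$ with $\sigma_i<p$ enters $S_{t+1}$ with probability at most $\exp\{-dH(\varepsilon+(1-2\varepsilon)\sigma_i)\}$. Put $I_\eta=H(\varepsilon+(1-2\varepsilon)\eta)$. The bound is at most $e^{-dI_\eta}$ if $\sigma_i\le\eta$. If $\eta<\sigma_i<p-\eta$, it is at most $\eta^2\le\eta\sigma_i$ for large $d$.

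Let $F$ be the set of entrants with $\sigma_i\ge p-\eta$, and let $F'$ be the set of other entrants. Then

$$|F|\le\frac{C_t}{p-\eta},\qquad E|F'|\le Ne^{-dI_\eta}+\eta EC_t.\tag{3}$$

An entrant removes $\sigma_i$ from the boundary weight. By symmetry of $\pi$, she adds at most $1-\sigma_i$. Hence

$$C_{t+1}\le C_t+(1-2(p-\eta))|F|+|F'|,$$

and (3) gives

$$EC_{t+1}\le\Lambda\,EC_t+Ne^{-dI_\eta},\qquad \Lambda=\frac{1-p+\eta}{p-\eta}+\eta .$$

Thus $EC_t=O(Ne^{-dI_\eta}\Lambda^t)$. Summing (3) gives a bound of the same order for $E|S_t|$. At $t_1=\lfloor(1-\eta)dI_\eta/\log\Lambda\rfloor$ this bound is $o(N)$.

Anyone playing $A$ either intends it or has mutated to it. The target can therefore be reached by period $t_1$ only if $|S_{t_1}|\ge\kappa N$, or the event in (1) occurs in one of the first $t_1$ periods. Since $N>d$, both have probability $o(1)$, uniformly in $N$ and $\pi$. Taking $\eta$ small proves the first bound.

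For the second, call a period *eventful* if its mutants to $A$ have weight at least $q^*$ in some row, or if the event in (1) occurs. Periods are eventful independently, each with probability at most $Ne^{-dI}+e^{-2\kappa^2N}$. Before the first eventful period nobody intends $A$ and the target is not reached. *Q.E.D.*

The main result is that both bounds are attained, with equal weights on exactly $d$ neighbors.

**THEOREM 2:** *Let $d\to\infty$ through even integers, with $(\log N)/d\to\beta\in(0,\infty]$. Let $W^*$ be the infimum of $W(\pi)$, taken either over $\Pi(N,d)$ or over the $d$ neighbor rules on $N$ players.*

(a) *If $\beta>I$, then $W^*=(1+o(1))\,dI/\log\lambda$.*

(b) *If $\beta\le I$, then $W^*=e^{d(I-\beta)+o(d)}$.*

I first describe the network at the level of groups. A *blueprint* is a finite set of *classes* with positive rational masses $m_v$ and symmetric nonnegative rational weights $w_{uv}$, such that $\sum_uw_{uv}\le m_v$ for each $v$. A class may have weight with itself. Given a number $r$, a set $S$ of classes *triggers* $v$ if

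$$\sum_{u\in S}w_{uv}\ge rm_v .$$

It *reaches* $v$ in $t$ steps if $v$ can be included by enlarging $S$ at most $t$ times, each time adding classes triggered by the current set.

**LEMMA 1:** *Let $r\in(0,1/2)$ be rational, let $1<\theta<(1-r)/r$, and let $\eta>0$. There are positive integers $T$ and $n\ge\theta^T$, and a finite set of classes called a module, with the following property. For every finite directed graph with all indegrees and outdegrees equal to $n$ (loops and multiple arcs allowed), there is a blueprint with one copy of the module at each vertex, such that:*

(a) *Each module has a subset, its amplifier, containing at least a fraction $1-\eta$ of its mass. One class $v$ of the amplifier, the hub, has $w_{vv}=rm_v$. No other class has weight with itself.*

(b) *If $z\to z'$ is an arc, the hub of $z$ reaches the whole amplifier of $z'$ in $T$ steps, adding only classes of $z'$.*

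(c) *Each module contains a sequence of classes $Z,Q,\dots$, ending at the hub, in which each class alone triggers the next. Here $m_Z=r$, $m_Q=1$, and $w_{ZQ}=r$. Every class other than $Z$ has mass at least one.*

(d) *Weights between different modules join a hub to a class that is not a hub. The list of pairs $(m_v,w_{uv})$ with $v\ne u$ and $w_{uv}>0$ is the same for every copy of a class $u$, whatever the directed graph.*

The proof is in the Appendix.

To turn this into a matching rule, fix a rational $r\in(p,1/2)$, a number $\theta$ as in the lemma, and $\eta>0$ with $(1-\varepsilon)(1-\eta)>1-\alpha$. The module is now fixed, and does not depend on $d$. Choose an integer $K\ge2$ for which every $Km_v$ is an integer, and let $V$ be a multiple of $2K$.

Place the modules at the residues modulo $V$, with arcs $z\to nz+j$ for $0\le j<n$. This is the generalized de Bruijn graph (Imase and Itoh (1981)), and its indegrees and outdegrees equal $n$. Walks of length $\ell$ from $z$ end at $n^\ell z+j$, for $0\le j<n^\ell$. Hence each module is the end of walks of length exactly $\ell$ from $\min(V,n^\ell)$ distinct modules.

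Split each class $v$ into $Km_v$ *cells*. For distinct cells $c$ of $u$ and $c'$ of $v$, put

$$
D_{cc'}=\left\lfloor\frac{d\,w_{uv}}{Km_um_v}\right\rfloor\ \text{ if }u\ne v,\qquad
D_{cc'}=\left\lfloor\frac{d\,r}{Km_v-1}\right\rfloor\ \text{ if }u=v\text{ is a hub}.
$$

Set all other entries to zero. Every entry is at most $d/K$, and every row sum is at most $d$.

By (d), corresponding cells of different modules have the same shortfall from $d$. Write this shortfall as $e_1+\dots+e_K$, with integers $0\le e_j\le\lceil d/K\rceil$. Divide the modules into sets of $2K$. Within each set, join the $2K$ corresponding cells by $K$ disjoint perfect matchings, and set $D=e_j$ on the $j$th matching. These entries were previously zero. Now $D$ is symmetric and has row sums $d$. Each row has at most $\Delta$ positive entries, where $\Delta$ is independent of $d$ and $V$.

Finally, let $G$ be an abelian group with $|G|\ge\lceil d/K\rceil$, and choose subsets $E_{cc'}=E_{c'c}$ of $G$ of size $D_{cc'}$. The players are the pairs $(c,x)$ with $x\in G$, and

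$$(c,x)\text{ and }(c',y)\text{ are neighbors if and only if }x+y\in E_{cc'}.\tag{4}$$

This is a $d$ neighbor rule. If $S$ triggers $v$, every player in $v$ has at least $rd-\Delta$ neighbors in $S$. Every player in $Z$ has $K\lfloor d/K\rfloor$ neighbors in $Q$.

Say that a module *ignites* if every player in its class $Z$ has at least $q^*d$ neighbors in $Q$ who mutate to $A$ in period 1. Different modules ignite independently. Let $\rho>0$ be a lower bound on the probability that each does so.

**LEMMA 2:** *Let $d\to\infty$, with $|G|=O(d^2)$ and $1\le\ell\le d^3$. There is a constant $t_0$ such that the rule (4) satisfies:*

(a) *If $n^\ell\le V$ and $\rho n^\ell\to\infty$, then $W\le(1+o(1))(t_0+\ell T)$.*

(b) *If $n^\ell\ge V$, then $W\le(1+o(1))(t_0+\ell T)/(1-(1-\rho)^V)$.*

*The same bounds hold if a separate component containing a vanishing fraction of the population is added.*

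PROOF: Start from an arbitrary state. Call a class *on* in a period if all its players intend $A$. Suppose that the classes in $S$ are on in period $t$ and that $S$ triggers $v$. For a player in $v$, the conditional expected fraction of neighbors playing $A$ in period $t$ is at least $\varepsilon+(1-2\varepsilon)(r-\Delta/d)$. Since $r>p$, this is at least $q^*+\gamma$ for some constant $\gamma>0$ and all large $d$. She therefore fails to intend $A$ in period $t+1$ with conditional probability at most $e^{-2\gamma^2d}$.

Condition on the mutations of period 1, and fix a walk of length $\ell$ from an ignited module to a module $z$. The ignited class $Z$ is on in period 2. If no failure occurs, Lemma 1(c) turns its hub on in a fixed period $t_0$. Applying Lemma 1(b) along the walk gives an increasing sequence of sets of classes, which starts with this hub and contains the amplifier of $z$ after $\ell T$ steps. Because the hub triggers itself, each set in the sequence triggers every class in the next. So the amplifier of $z$ is on in period $t^*=t_0+\ell T$ unless some failure occurs.

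This argument involves $O(\ell)$ periods and $O(\ell d^2)$ players. The probability of any failure is thus $O(\ell^2d^2e^{-2\gamma^2d})=o(1)$.

In case (a), each module is the end of such a walk with probability at least $1-(1-\rho)^{n^\ell}\to1$. In case (b), all modules are, on the event that some module ignites. That event has probability at least $1-(1-\rho)^V$, and I condition on it. In both cases the expected fraction of amplifiers not on at $t^*$ is $o(1)$. With probability $1-o(1)$, therefore, a fraction at least $1-\eta-o(1)$ of the players intend $A$ at $t^*$. Each of them independently plays $A$ with probability $1-\varepsilon$, so by the choice of $\eta$ the target is reached with probability $1-o(1)$.

All these estimates are uniform in the initial state. Repeating the attempt every $t^*$ periods gives the bounds. *Q.E.D.*

PROOF OF THEOREM 2: The lower bounds follow from Theorem 1. For the upper bounds, let $G$ be cyclic of order $\lceil d/K\rceil$. Each module then has $O(d)$ players. Let $V$ be the largest multiple of $2K$ which leaves at least $d+1$ of the $N$ players unused. Put the $O(d)$ unused players on a separate circle, with $d/2$ neighbors on each side. Note that $(\log V)/d\to\beta$.

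The class $Q$ has between $d$ and $d+K$ players, and each player in $Z$ is adjacent to all but at most $K$ of them. A module therefore ignites if $\lceil q^*d\rceil+K$ players in $Q$ mutate to $A$. By Stirling's formula, we may take $\rho=e^{-dI-o(d)}$.

If $\beta>I$, choose $\delta>0$ with $I+\delta<\beta$, and let $\ell=\lceil d(I+\delta)/\log n\rceil$. Lemma 2(a) and $n\ge\theta^T$ give

$$\limsup \frac{W^*}{d}\le\frac{I+\delta}{\log\theta}.$$

We may take $\delta$ arbitrarily small and, by choosing $r$ near $p$, take $\theta$ arbitrarily near $\lambda$. This proves (a).

If $\beta\le I$, let $\ell=\lceil\log V/\log n\rceil=O(d)$. Since $1-(1-\rho)^V\ge\frac12\min(1,\rho V)$, Lemma 2(b) gives $W^*\le e^{d(I-\beta)+o(d)}$. *Q.E.D.*

REMARKS: 1. For a given large population, the critical number of neighbors is $(\log N)/I$. If $d\sim x\log N$ with $0<x<1/I$, the shortest wait is logarithmic in $N$. If $x>1/I$, it is $N^{xI-1+o(1)}$.

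2. The transition in part (a) is lasting. The proof shows that from any state the target is met at $t^*$ with probability $1-o(1)$. The same is then true in any given later period, and under the steady state distribution.

3. For $q^*=1/3$ and $\varepsilon=0.025$, values used in Ellison's simulations, $I\approx0.61$ and $\lambda\approx2.08$. The shortest wait is asymptotically about $0.83d$, while the wait on a large circle exceeds $e^{0.3d}$ for large $d$.

## 5. OVERLAPPING NEIGHBORHOODS

In the rule just constructed, the players of a class $Z$ have almost the same neighbors, so that one spark converts them all. With little overlap, a spark converts only a few players, and its effects usually die out. The next theorem measures the resulting delay.

**THEOREM 3:** *There are constants $c_1,c_2>0$ such that, for all sufficiently large $d$ and all integers $1\le h\le d$:*

(a) *Every $d$ neighbor rule with overlap at most $h$ has $W\ge c_1d^2/h$.*

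(b) *For arbitrarily large $N$, there is a $d$ neighbor rule with overlap at most $h$ and $W\le c_2d^2/h$.*

PROOF: (a) Put $\gamma=(q^*-\varepsilon)/3$. If $h>\gamma^3d/2$ the claim follows from Theorem 1, so assume $h\le\gamma^3d/2$.

Call a player *lucky* in a period if at least $(\varepsilon+\gamma)d$ of her neighbors mutate to $A$. This has probability at most $e^{-2\gamma^2d}$. Call her *exposed* if at least $\gamma d$ of her neighbors are lucky.

To bound the probability of exposure, fix a set $Y$ of $y\ge\gamma d$ players. Let $y_j$ be the number of neighbors that $j$ has in $Y$. Then $\sum_jy_j=yd$, and the overlap condition gives

$$\sum_jy_j^2\le yd+y^2h\le2y^2h/\gamma .$$

Let $X_j$ indicate that $j$ mutates to $A$. If all of $Y$ is lucky, then $\sum_jy_j(X_j-\varepsilon)\ge\gamma yd$. By Hoeffding's inequality this has probability at most $e^{-\gamma^3d^2/h}$. Summing over the subsets $Y$ of a neighborhood, a player is exposed with probability at most

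$$2^de^{-\gamma^3d^2/h}\le e^{-\gamma^3d^2/(2h)}\equiv\xi .$$

For $t\ge2$, let $U_t$ be the set of players who intend $A$ in period $t$ but were not lucky in period $t-1$. A member of $U_{t+1}$ has more than $2\gamma d$ neighbors who intended $A$ in period $t$. In particular $U_2$ is empty. For $t\ge2$, a member of $U_{t+1}$ either was exposed in period $t-1$ or has at least $\gamma d$ neighbors in $U_t$. At most $|U_t|/\gamma$ players have the latter property. Hence

$$E|U_{t+1}|\le N\xi+E|U_t|/\gamma,$$

and so $E|U_t|\le N\xi\gamma^{-t}$.

Let $t_1=\lfloor\gamma^3d^2/(4h\log(1/\gamma))\rfloor$. The expected number of players who are lucky, or belong to $U_t$, in some period $t\le t_1$ is $o(N)$. Any other player can play $A$ in these periods only by mutating. By Markov's inequality and (1), the target is reached by period $t_1$ with probability $o(1)$. This proves (a).

(b) I use the rule (4) with a different group.² Let $F$ be a field of characteristic three with $2\Delta d\le|F|<6\Delta d$. Let $F_0$ be an additive subgroup with $h/3<|F_0|\le h$. Put

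$$G=F\times(F/F_0),\qquad P=\{(x,\,x^2+F_0):x\in F\}.$$

Then $|G|=O(d^2/h)$. For $u\ne0$, the map $x\mapsto(x+u)^2-x^2$ is a bijection of $F$. Consequently each nonzero element of $G$ is a difference of two elements of $P$ in at most $|F_0|\le h$ ways.

Color the pairs of cells with $D_{cc'}>0$ greedily with $2\Delta$ colors, so that pairs sharing a cell have different colors. Assign to the colors disjoint subsets of $P$, each of size $d$. Choose $E_{cc'}$ within the subset assigned to the color of $\{c,c'\}$.

Suppose that $(c'',y)$ is a common neighbor of distinct players $(c,x)$ and $(c',x')$. Then $x+y$ and $x'+y$ are elements of $P$ with difference $x-x'$. The element $x+y$ determines $y$, and through its color it determines $c''$. So there are at most $h$ common neighbors when $x\ne x'$. When $x=x'$ we have $c\neq c'$, and a common neighbor would give $\{c,c''\}$ and $\{c',c''\}$ the same color, which is impossible. The overlap is therefore at most $h$.

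A module ignites if all $K|G|$ players of $Q$ mutate to $A$, so we may take $\rho=\varepsilon^{K|G|}$. The least $\ell$ with $\rho n^\ell\ge d$ is $O(d^2/h)$. Lemma 2(a) now gives the result for every multiple $V\ge n^\ell$ of $2K$. *Q.E.D.*

> ² The parabola is a classical set with distinct differences. Passing to a quotient in order to allow $h$ common neighbors follows an idea of Füredi (1996).

## 6. CONCLUSION

On a circle, or with box neighborhoods in a fixed dimension, the wait for the risk dominant equilibrium is exponential in the number of neighbors. In a large enough population the best matching rule makes it linear, with a constant that no symmetric rule can improve. Even when no two players share more than one neighbor, a quadratic wait is possible, and this order is optimal.

The rules that attain these bounds are artificial. Their modules are very large, and their players occupy many different roles. The results are asymptotic, and do not identify the best rule with twelve neighbors. I do not know whether the bounds can be attained when all players occupy equivalent positions, as they do in Ellison's examples.

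## APPENDIX

PROOF OF LEMMA 1: Write $\lambda_r=(1-r)/r$, and fix $\theta_1\in(\theta,\lambda_r)$. The first step builds a sequence of equal layers in which a small set reaches the whole last layer at nearly the rate $\lambda_r$. The second step gives many starting sets this property at once. The third connects these sets to other modules.

*Step 1: Layers.* I claim that there is an integer $m$ with the following property. For arbitrarily large $T_0$, there are integers $n\ge\theta_1^{T_0}$ and $L\le T_0$, and rational doubly stochastic $n\times n$ matrices $M_0,\dots,M_{L-1}$, as follows. Take classes $(y,u)$ of mass one, for $0\le y\le L$ and $1\le u\le n$. Give $(y,u)$ and $(y+1,v)$ the weight $M_y(u,v)/2$. Then $\{(0,u):u\le m\}$ reaches all of layer $L$ in $T_0$ steps.

Call classes of mass one *points*. I create points as they are needed, allowing each to spend weight $1/2$ on each adjacent layer. A *batch* in layer $y$ with direction $\sigma=\pm1$ is a set of points of that layer, each of which has spent $r$ on layer $y-\sigma$ and nothing else. Put

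$$a=\frac1{2r},\qquad b=a-1>0,\qquad\text{so that }a+b=\lambda_r .$$

From such a batch $X$ we can create two batches of new points at once:

- at most $a|X|$ points in layer $y+\sigma$, with direction $\sigma$;
- at most $b|X|$ points in layer $y-\sigma$, with direction $-\sigma$.

To do so, give each new point weight $r/|X|$ with each point of $X$. Then $X$ triggers all the new points. Each point of $X$ has spent at most $ra=1/2$ on one side and at most $r+rb=1/2$ on the other.

Start with direction $\sigma_0=1$, and repeat this operation for $k$ steps at full size. Each word $(\sigma_1,\dots,\sigma_k)$ gives a batch in layer $y+\sum_{i=1}^k\sigma_i$ with direction $\sigma_k$. Its size is $|X|$ times a product of $k$ factors, the $i$th being $a$ if $\sigma_i=\sigma_{i-1}$ and $b$ otherwise.

Consider the words with $\sigma_k=1$. Their first and last factors are at least $b$. The product of the remaining factors is unchanged when $(\sigma_1,\dots,\sigma_{k-1})$ is negated, and its sum over these words is $2\lambda_r^{k-2}$. The words with $\sigma_1+\dots+\sigma_{k-1}\ge0$ therefore contribute at least $\lambda_r^{k-2}$ to that sum. So for some $e\in\{1,\dots,k\}$, the final batches with direction $1$ in layer $y+e$ together form a batch of size at least

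$$|X|\,b^2\lambda_r^{k-2}/k .$$

Choose $k$ so large that some integer $\nu$ satisfies $\theta_1^k<\nu\le b^2\lambda_r^{k-2}/k$. Choose $m\ge2/b$ so that $ma^ib^j$ is an integer whenever $i,j\ge0$ and $i+j\le k$. All the sizes above are integers when $m$ divides $|X|$. Ignoring surplus points, we obtain a *round* of $k$ steps, which moves a batch forward $e$ layers and multiplies its size by $\nu$. A round creates $O(|X|)$ points, all within $k$ layers of its start.

Now regard $m$ points in layer 0 as a batch with direction 1. Move it forward $k$ layers without changing its size, and then perform $J$ rounds. The resulting batch has size $m\nu^J$ and lies in layer $k+Je$. At most $Cm\nu^J$ points have been created, with $C$ independent of $J$, and all lie in layers $0,\dots,2k+Je$.

Finally take $k'>k$ forward steps, each replacing a batch of size $x$ by one of size $\lfloor ax\rfloor\ge(1+b/2)x$. Let $n$ be the size of the last batch and $L=k+Je+k'$ its layer. This layer contains no other points. Every earlier layer contains at most $Cm\nu^J+n/(1+b/2)$ points, which is at most $n$ for a suitable $k'$ independent of $J$.

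Add idle points until each layer has $n$. Twice the weight matrix between two consecutive layers has all row and column sums at most one. Increase its entries to make it a rational doubly stochastic matrix, which can only help triggering. The number of steps used is $T_0=k+Jk+k'\ge L$. Since $\nu>\theta_1^k$, we have $n\ge\nu^J\ge\theta_1^{T_0}$ for large $J$. This proves the claim.

*Step 2: Many starting sets.* This step is a weighted form of the standard construction of a graph covering from permutations (Gross and Tucker (1977)). By Birkhoff's theorem, a rational doubly stochastic matrix is a rational convex combination of permutation matrices. So there is a rational probability distribution $P_y$ on the permutations of $\{1,\dots,n\}$ with

$$M_y(u,v)=P_y\{\tau:\tau(u)=v\}.$$

The *mixer* has a class $(y,g)$ of mass one for each layer $y$ and each permutation $g$. The weight between $(y,g)$ and $(y+1,\tau\circ g)$ is $P_y(\tau)/2$.

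Fix $j$, and say that $(y,g)$ *lies over* the point $(y,g(j))$. A class over $(y,u)$ has total weight $M_y(u,v)/2$ with the classes over $(y+1,v)$. A class over $(y+1,v)$ has the same total weight with the classes over $(y,u)$. Hence, whenever a set of points triggers a point, the classes over that set trigger every class over that point. By Step 1, for every $j\in\{1,\dots,n\}$ the set

$$X_j=\{(0,g):g(j)\le m\}$$

reaches the whole last layer of the mixer in $T_0$ steps. Each class $(0,g)$ belongs to exactly $m$ of these $n$ sets. Each class in the first or last layer still has weight $1/2$ available.

*Step 3: Assembly.* To *attach* $v$ to $u$ is to set $w_{uv}=rm_v$, so that $u$ triggers $v$. Number the arcs entering each vertex of the directed graph from 1 to $n$. A module consists of the mixer and the following parts.

*Inputs.* For each permutation $g$, take classes $v_{g,1},\dots,v_{g,m}$, where $v_{g,i}$ has mass $(1-2r)^{-(m+1-i)}$. Write $v_{g,m+1}=(0,g)$. For $i\le m$, attach $v_{g,i+1}$ to $v_{g,i}$, and attach $v_{g,i}$ to the hub at the tail of entering arc number $g^{-1}(i)$. Each input class spends at most a fraction $2r+r(1-2r)\le1$ of its mass, and $(0,g)$ spends $1/2+r\le1$. The hub at the tail of arc $j$ now reaches all of $X_j$ in $m+1$ steps. For each $i$, each arc attaches exactly $(n-1)!$ classes $v_{g,i}$ to its hub. The $n$ arcs leaving a hub therefore require total weight $O(n!)$, with a constant independent of $T_0$.

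*Seed.* Take $Z$ of mass $r$ and $Q$ of mass one. Follow them with classes of masses $\min(\lambda_r^i,n!)$, for $i=1,2,\dots$, stopping when the mass is $n!$. Attach each class in this sequence to its predecessor. The class $Z$ spends exactly its mass, and every later class spends at most a fraction $r+r\lambda_r=1$.

*Junction.* Take a class of mass $n!$. Attach it to the last seed class, and also give it weight $r$ with each of the $n!$ classes in the last layer of the mixer. Either source triggers it. It has weight $(1-2r)n!$ left.

*Amplifier.* Take classes of masses $(1-2r)n!\,\lambda_r^i$, for $i=0,\dots,R$. Attach the first to the junction and each of the others to its predecessor. The last is the hub. Give it weight with itself equal to $r$ times its mass, which leaves a fraction $1-2r$ of its mass for the outgoing arcs.

The mass outside the amplifier is $O(T_0\,n!)$. We can therefore choose $R=O(\log T_0)$ so that the hub can supply its outgoing arcs and the amplifier holds a fraction at least $1-\eta$ of the mass. For large $T_0$, all masses other than $m_Z$ are at least one. The result is a blueprint with properties (a), (c), and (d).

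Along any arc, the hub reaches some $X_j$ in $m+1$ steps. It reaches the last layer of the mixer in $T_0$ more, the junction in one more, and the whole amplifier in $R+1$ more. So (b) holds with

$$T=T_0+m+R+3=T_0+O(\log T_0).$$

Since $\theta_1>\theta$, we have $n\ge\theta_1^{T_0}\ge\theta^T$ once $T_0$ is large. *Q.E.D.*

## REFERENCES

EBRAHIMI, R., J. GAO, G. GHASEMIESFEH, AND G. SCHOENEBECK (2015): "Complex Contagions in Kleinberg's Small World Model," *Proceedings of Innovations in Theoretical Computer Science*; arXiv:1408.2159.

ECKLES, D., E. MOSSEL, M. A. RAHIMIAN, AND S. SEN (2024): "Long Ties Accelerate Noisy Threshold-Based Contagions," *Nature Human Behaviour*, 8; arXiv:1810.03579.

ELLISON, G. (1993): "Learning, Local Interaction, and Coordination," *Econometrica*, 61, 1047–1071.

——— (2000): "Basins of Attraction, Long-Run Stochastic Stability, and the Speed of Step-by-Step Evolution," *Review of Economic Studies*, 67, 17–45.

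FÜREDI, Z. (1996): "New Asymptotics for Bipartite Turán Numbers," *Journal of Combinatorial Theory, Series A*, 75, 141–144.

GROSS, J., AND T. TUCKER (1977): "Generating All Graph Coverings by Permutation Voltage Assignments," *Discrete Mathematics*, 18, 273–283.

HOEFFDING, W. (1963): "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

IMASE, M., AND M. ITOH (1981): "Design to Minimize Diameter on Building-Block Network," *IEEE Transactions on Computers*, C-30, 439–442.

KANDORI, M., G. MAILATH, AND R. ROB (1993): "Learning, Mutation, and Long Run Equilibria in Games," *Econometrica*, 61, 29–56.

KREINDLER, G., AND H. P. YOUNG (2014): "Rapid Innovation Diffusion in Social Networks," *Proceedings of the National Academy of Sciences*, 111, 10881–10888.

MONTANARI, A., AND A. SABERI (2010): "The Spread of Innovations in Social Networks," *Proceedings of the National Academy of Sciences*, 107, 20196–20201.

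MORRIS, S. (2000): "Contagion," *Review of Economic Studies*, 67, 57–78.

YOUNG, H. P. (1998): *Individual Strategy and Social Structure*. Princeton: Princeton University Press.

——— (2011): "The Dynamics of Social Innovation," *Proceedings of the National Academy of Sciences*, 108, 21285–21291.
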